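# Tight Regret Trade-offs for Online Sparse Linear Regression with an Unknown Compatibility Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online sparse linear regression (OSLR), in which a learner sees only $k$ of the $d$ attributes of each instance. Under the compatibility condition with constant $\delta_S$, Li et al. (2025) gave a polynomial-time algorithm whose regret, as a function of the horizon $T$ and $\delta_S$, is of order $\sqrt T+\delta_S^{-8}$. Their algorithm takes $\delta_S$ as input, although this constant depends on the unknown support. We determine every bound $T^a+\delta_S^{-c}$ that can be attained without $\delta_S$, given only an upper bound on the noise level. Unless $\mathbf{NP}\subseteq\mathbf{BPP}$, the least exponent for polynomial-time learners is $c=4/a$. Thus $\sqrt T+\delta_S^{-8}$ remains attainable, and neither exponent can be lowered without raising the other. For i.i.d. instances the least exponent is $\max\{4,4/a-2\}$. With unlimited computation it is $2/a-2$ for $a<1/2$, so polylogarithmic regret with polynomial dependence on $1/\delta_S$ is impossible unconditionally. The computational bounds rest on sparse linear systems that are NP-hard although every $k$ columns are well conditioned.

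## 1 Introduction

When attributes are costly to measure, a predictor must choose which ones to look at. Kale (2014) modeled this as OSLR. In round $t$ the learner picks $k$ attributes of an instance $x_t\in\mathbb R^d$, observes them, predicts $\hat y_t$, and then receives the label $y_t$. Its regret against a $k$-sparse vector $w$ is
$$\mathrm{Reg}(w)=\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(\langle w,x_t\rangle-y_t)^2 .$$

The general problem is computationally hard (Foster et al., 2016). It becomes tractable when the labels come from a sparse vector $w^*$ and the instances satisfy the compatibility condition on its support $S$. Write $h=\min_{i\in S}|w_i^*|$. Improving on Ito et al. (2017), the DS-OSLRC algorithm of Li et al. (2025) has regret
$$4\sqrt T+\tilde O\!\left(\frac{k^2d^2}{\delta_S^8h^2}\right)$$
up to lower-order terms. Li et al. give a lower bound that is logarithmic in $T$, and ask for tight ones.

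DS-OSLRC sets its thresholds using $\delta_S$. A learner can hardly be expected to know this number, since it depends both on $S$ and on attributes that are never observed. This leads to the following question.

> **Question.** Can the regret $\sqrt T+\delta_S^{-8}$ be attained without knowing $\delta_S$? If so, how far can the exponents $1/2$ and $8$ be improved?

### 1.1 Main Results

We answer both parts exactly. Call a pair $(a,c)$ *attainable* if a learner that is not given $\delta_S$ has expected regret at most $\mathrm{poly}(d,1/h,\ln T)\cdot(T^a+\delta_S^{-c})$. Table 1 gives the least attainable $c$ for each $0<a<1$.

| Learner | Instances | Least attainable $c$ | At $a=1/2$ |
|---|---|---|---|
| polynomial time | arbitrary sequence | $4/a$ | $8$ |
| polynomial time | i.i.d. | $\max\{4,\ 4/a-2\}$ | $6$ |
| unrestricted | either | $2/a-2$ if $a<1/2$; $0$ otherwise | $0$ |

*Table 1. The lower bounds in the first two rows assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. Everything else is unconditional.*

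- The exponents of DS-OSLRC lie exactly on the polynomial-time frontier. We attain $2\sqrt T+\tilde O(d^4/(\delta_S^8h^2))$ without $\delta_S$, and no such polynomial-time learner can lower one of the exponents $(1/2,8)$ while keeping the other.
- For i.i.d. instances, the exponent $8$ improves to $6$ and no further.
- No learner that lacks $\delta_S$, however slow, has regret $\mathrm{poly}(d,1/h,1/\delta_S,\ln T)$.

### 1.2 Technical Challenges and Contributions

The lower bounds use two problems that look identical through one set $S_0$ of attributes. In the first, $S_0$ is the true support and is well conditioned. In the second, $S_0$ is a decoy, and the true support $S_1$ has a small compatibility constant of order $\tau$. This is possible because compatibility constrains only the true support.

We arrange that a round spent away from $S_0$ costs about one unit of regret in the first problem and yields about $\tau^4$ units of information. A learner with regret $T^a$ therefore cannot separate the problems when $\tau^{-4}\gg T^a$. We then make the second half of the second problem computationally hard, which forces regret about $T\approx\tau^{-4/a}$.

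The main difficulty is the fourth power. The covariances of the two problems differ by $\tau^2$, but this gives divergence $\tau^4$ only if the observed attributes are far from linearly dependent. Standard set-cover reductions contain short dependencies. We need an NP-hard system with a $k$-sparse solution in which *every* $k$ columns have inverse-polynomial least singular value. Lemma 1 supplies one.

### 1.3 Related Work

Cao et al. (2026) prove an $\Omega(\sqrt{dT}/k)$ lower bound for OSLR. Their labels are not generated by a sparse vector, so it does not apply under our assumptions. Zhang et al. (2014) show that polynomial-time sparse estimators must depend on the restricted eigenvalue in batch regression with full observations. We know of no earlier lower bound for realizable OSLR that involves $\delta_S$.

Trade-offs caused by an unknown parameter are familiar in bandits (Hadiji, 2019; Hadiji and Stoltz, 2023; Genalti and Metelli, 2026), and our change of measure goes back to Lai and Robbins (1985). Solving a hard problem by simulating an OSLR learner is the approach of Foster et al. (2016).

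The tensor construction in Lemma 1 follows Austrin and Khot (2014) and, over the reals, Bhattiprolu et al. (2024). Their theorems concern exact linear dependence. We prove a quantitative version using a different random matrix. Our efficient algorithms use the Dantzig selector (Candès and Tao, 2007) with sampled covariances, as do Kale et al. (2017) and Li et al. (2025).

## 2 Notations and Preliminaries

### 2.1 Notations

Let $[d]=\{1,\dots,d\}$. For $B\subseteq[d]$, $\mathbf 1_B$ is its indicator vector, and $v(B)$ is $v$ with the entries outside $B$ set to zero. The largest absolute entry of a matrix is $\|\cdot\|_{\max}$. For a positive semidefinite $\Sigma$ and a $k$-set $S$, define
$$\delta(\Sigma,S)^2=\min\left\{\frac{k\,v^\top\Sigma v}{\|v(S)\|_1^2}:\ v\ne0,\ \|v(S^c)\|_1\le\|v(S)\|_1\right\}.$$

### 2.2 Problem Classes

The learner is given only $d,k,T$, where $3\le k\le d-3$ and $T\ge16d$. At the start of round $t$ it chooses the set $B_t$ to observe, and we may assume $|B_t|=k$. It is *efficient* if it runs in randomized time $\mathrm{poly}(d,T)$, reading polynomially many bits of each real input.

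**Assumption 1.** The labels are $y_t=\langle w^*,x_t\rangle+\eta_t$, where $\|x_t\|_\infty\le1$, $\|w^*\|_1\le1$, and the support $S$ of $w^*$ has size $k$. The noises are i.i.d. $\mathcal N(0,\sigma^2)$, independent of the instances, with $\sigma\le1$.

We consider two classes of problems.

- In a *sequence problem*, the instances are fixed in advance. With $\Sigma_t=\frac1t\sum_{r\le t}x_rx_r^\top$, we set $\delta_S=\min_{16d\le t\le T}\delta(\Sigma_t,S)$.
- In an *i.i.d. problem*, the instances are i.i.d. and $\delta_S=\delta(\mathbb E[x_1x_1^\top],S)$.

Short prefixes must be exempt, since $\delta(\Sigma_t,S)=0$ for $t<k$. In both classes $\delta_S\le1$, as one sees by taking $v$ to be a random sign vector on $S$. The expected regret is
$$R_T=\mathbb E\,\mathrm{Reg}(w^*)=\mathbb E\sum_{t=1}^T(\hat y_t-\langle w^*,x_t\rangle)^2 .$$

**Definition 1.** Let $0<a<1$ and $c\ge0$. A learner *attains* $(a,c)$ on a class if there is a constant $C$ such that, on every problem of the class,
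$$R_T\le(d\ln T/h)^C\,(T^a+\delta_S^{-c}).$$

## 3 Hard Instances and Algorithms

### 3.1 A Well-conditioned Hard System

A *gadget* consists of a matrix $A$ with $N\ge k$ columns of Euclidean norm at most $1/(4k)$, a unit vector $z$, and numbers $\beta\ge1$ and $\gamma>0$. It is *planted* if:

- **(G1)** $\beta A\mathbf 1_{S_1}=z$ for some $k$-set $S_1\subseteq[N]$.
- **(G2)** $\|Av\|_2\ge\gamma\|v\|_2$ for every $k$-sparse $v$.

Put $d=N+k$ and $L=\max\{d,\beta,1/\gamma\}$. A $k$-set $B\subseteq[d]$ is *revealing* if $\|Av-z\|_2<\gamma$ for some $v$ supported on $B\cap[N]$. This can be tested in polynomial time by least squares.

**Lemma 1.** There is a randomized polynomial-time map from Exact Cover instances to rational gadgets, with $L$ polynomial in the input size, such that the following holds with probability $1-o(1)$. If the instance has an exact cover, the gadget is planted. Otherwise it has no revealing set.

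### 3.2 Environments

Fix a planted gadget and parameters $0<\tau\le1/(4k)$ and $0<\theta\le L^{-3}$. In each round draw fresh independent standard Gaussian vectors $\zeta$, $g\in\mathbb R^N$ and $\xi\in\mathbb R^k$. Set
$$Z=\langle z,\zeta\rangle,\qquad u_i=Z+\xi_i-\frac1k\sum_{j=1}^k\xi_j .$$
The vector $u$ is the decoy, and it occupies the coordinates $S_0=[d]\setminus[N]$. There are three kinds of rounds:
$$\text{full: }x=\tfrac1d(A^\top\zeta+\tau g,\ u),\qquad\text{muted: }x=\tfrac1d(A^\top\zeta+\tau g,\ 0),\qquad\text{degenerate: }x=\tfrac1d(A^\top\zeta,\ 0).$$

Let $w_0=(\theta d/k)\mathbf 1_{S_0}$ and $w_1=\theta d\beta\mathbf 1_{S_1}$. Both have $\ell_1$-norm at most $1$ and nonzero entries at least $\theta$. In a full round,
$$\langle w_0,x\rangle=\theta Z,\qquad\langle w_1,x\rangle=\theta Z+\theta\beta\tau\sum_{j\in S_1}g_j. \tag{1}$$
With $\omega=\theta^2\beta^2\tau^2k$, define two labeling rules:
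$$\text{rule 0: }y=\theta Z+\mathcal N(0,1),\qquad\text{rule 1: }y=\langle w_1,x\rangle+\mathcal N(0,1-\omega).$$
We use four environments.

| Environment | Rounds | Rule | $w^*$ |
|---|---|---|---|
| Easy | all full | 0 | $w_0$ |
| Full | all full | 1 | $w_1$ |
| Muted | all muted | 1 | $w_1$ |
| Split | $T/2$ full, then $T/2$ degenerate | 1 | $w_1$ |

These instances are Gaussian. Lemma 3 reduces them to bounded ones.

### 3.3 Algorithms

Below, $C_0$ and then $C_1$ are sufficiently large absolute constants.

**Exploitation.** To *exploit* a $k$-set $\hat S$ is to observe it and run a fresh Vovk–Azoury–Warmuth forecaster on it. Predictions are clipped to $[-Y,Y]$, where $Y=1+\sqrt{8\ln T}$. Suppose all $|y_t|\le Y$. Then at every time the forecaster's regret against any $w$ supported on $\hat S$ with $\|w\|_1\le1$ is at most
$$1+kY^2\ln(1+T)=O(k\ln^2T) \tag{2}$$
(Cesa-Bianchi and Lugosi, 2006, Theorem 11.8).

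**Exploration.** To *explore* is to observe a uniformly random $k$-set and predict $0$. Let $\pi_{ij}$ be the probability that such a set contains $i$ and $j$. Suppose round $r$ explores with probability $p_r$, and let $I_{r,ij}$ indicate that it explores and observes $i$ and $j$. After round $t$, set
$$\hat\Sigma_{ij}=\frac1t\sum_{r\le t}\frac{x_{r,i}x_{r,j}I_{r,ij}}{p_r\pi_{ij}},\qquad\hat b_i=\frac1t\sum_{r\le t}\frac{x_{r,i}y_rI_{r,ii}}{p_r\pi_{ii}} .$$
For an effective sample size $s$, consider the linear program
$$\mathrm{DS}(s):\quad\min\|w\|_1\quad\text{s.t.}\quad\|\hat b-\hat\Sigma w\|_\infty\le2\epsilon_s,\qquad\epsilon_s=\frac{C_0d\ln T}{k\sqrt s}.$$
Let $\hat S$ index the $k$ largest absolute entries of its solution. If the program is infeasible, $\hat S$ is arbitrary.

**Algorithm 1 (sequences).** In round $t$, explore with probability $t^{a-1}$, and otherwise exploit the current $\hat S$. After each round $t=1,2,4,\dots$, recompute $\hat S$ from $\mathrm{DS}(t^a)$ and restart the forecaster.

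**Algorithm 2 (i.i.d. instances).** Explore in every round until the following test succeeds, and then exploit $\hat S$ to the end. The test is run after rounds $t=2^j\lceil T^a\rceil$, $j\ge0$. It computes $\hat S$ from $\mathrm{DS}(t)$ and asks whether some feasible $w$ with $\|w\|_1\le1$ is supported on $\hat S$.

Both algorithms solve $O(\ln T)$ linear programs, so they are efficient.

**Elimination.** The inefficient routine $\mathrm{ELIM}(m)$ runs for at most $m$ rounds. It keeps a set $\mathcal W$, initially all $k$-sparse vectors with $\|w\|_1\le1$. In round $t$ it does the following.

1. Draw $(i,j)\in[d]^2$ uniformly. Predict with some $w_t\in\mathcal W$, chosen so that $w_{t,i}w_{t,j}\ne0$ if possible.
2. For $w\in\mathcal W$, set $\hat f_t(w)=d^2\big(w_iw_jx_{t,i}x_{t,j}-2\,\mathbb I[i=j]\,w_ix_{t,i}y_t\big)$. This vanishes on $\mathcal W$ unless both attributes were observed.
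3. Keep those $w$ for which $\sum_{r\le t}\hat f_r(w)$ is within $2b_m$ of its minimum over $\mathcal W$, where $b_m=C_0d^2\sqrt{m\ln T}$.

**Algorithm 3 (unrestricted, $a<1/2$).** Let $m=\max\{16d,\lceil T^{2a}\rceil\}$, $P=d^3\ln^2T$ and $\kappa=C_1P/\sqrt m$. Run $\mathrm{ELIM}(m)$ and let $\hat\sigma^2$ be its average loss. Then exploit a $k$-set $\hat S$ containing the support of a survivor $\hat w$ of least $\ell_1$-norm. If the loss of the first $j$ exploitation rounds ever exceeds $j\hat\sigma^2+\kappa(j+m)$, switch to a fresh $\mathrm{ELIM}(T)$.

## 4 Main Results

### 4.1 Lower Bounds

The *cost* of a $k$-set $B$ is the least mean squared error with which a function of $x(B)$ predicts the noiseless label. Rounds are independent, so the expected regret is at least the expected total cost of $B_1,\dots,B_T$. The next lemma compares what a round costs with what it reveals.

**Lemma 2.** Let $\Sigma$ be the covariance of $x$.

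(a) In a full round, $\delta(\Sigma,S_0)\ge1/(2d)$. In a full or muted round, $\delta(\Sigma,S_1)\ge\tau/d$.

(b) In a full round with rule 0, every $B\ne S_0$ costs at least $\theta^2\tau^2/4$. It costs at least $\theta^2L^{-4}$ if it is also not revealing.

(c) With rule 1, every $B\ne S_1$ costs at least $\theta^2\tau^2$ in a full round. Every non-revealing $B$ costs at least $\theta^2L^{-2}$ in a muted or degenerate round.

(d) In a full or muted round, the laws of $(x(B),y)$ satisfy
$$\mathrm{KL}(\text{rule }0\,\|\,\text{rule }1)\le L^8\theta^2\tau^4\,\mathbb I[B\ne S_0].$$
If rule 1 uses noise variance $1$ instead, the bound increases by $L^6\theta^4\tau^4$.

**Theorem 1 (Efficient learners).** Assume $\mathbf{NP}\not\subseteq\mathbf{BPP}$. If an efficient learner attains $(a,c)$ on sequence problems, then $c\ge4/a$. If it attains $(a,c)$ on i.i.d. problems, then $c\ge\max\{4,4/a-2\}$.

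**Theorem 2 (All learners).** If any learner attains $(a,c)$ on either class and $a<1/2$, then $c\ge2/a-2$.

These theorems use an uncertainty of only $\omega=o(1)$ in the noise variance. Even with the variance known exactly, a polynomial trade-off remains for bounds that do not depend on $h$.

**Theorem 3 (Known noise level).** Suppose a learner satisfies $R_T\le(d\ln T)^C(T^a+\delta_S^{-c})$ on all problems of one class with $\sigma=1$, where $0<a<1$. If $a<1/2$, then $c\ge1/a$. If the learner is efficient and the class is sequence problems, then $c\ge2+2/a$ unless $\mathbf{NP}\subseteq\mathbf{BPP}$.

### 4.2 Matching Upper Bounds

**Theorem 4.** Let $s_*=(16C_0d\ln T)^2/(\delta_S^4h^2)$. With implied constants depending only on $a$:

(i) On sequence problems, Algorithm 1 has $R_T\le T^a/a+O(h^2s_*^{1/a}+d\ln^3T)$.

(ii) On i.i.d. problems, Algorithm 2 has $R_T=O(T^a+s_*+s_*^{1/a-1/2}d\ln T)$.

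(iii) On both classes, Algorithm 3 attains $(a,2/a-2)$ for $a<1/2$, and $\mathrm{ELIM}(T)$ attains $(1/2,0)$.

Since $s_*$ is proportional to $\delta_S^{-4}$, Theorems 1, 2 and 4 establish Table 1.

### 4.3 Discussion of Lower Bounds and Upper Bounds

Li et al. impose compatibility along the rounds $1,4,9,\dots$. Our hard sequences can be taken to satisfy that version too, from the $16d$-th square onward (see the end of the proof of Lemma 3). So Theorem 1 does not rely on this difference in assumptions.

The lower bounds concern learners that are not given the true $\delta_S$, and some such restriction is necessary. By Lemma 4, a learner given $\delta_S$ and $h$ can explore an i.i.d. problem for $\lfloor s_*\rfloor+1$ rounds and then exploit, with regret $O(s_*)$.

Knowing the distribution of the instances does not help. Easy and Full share that distribution, and the simulation in our reduction could give it to the learner.

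## 5 Conclusion and Future Work

We have determined the optimal trade-off between the horizon and an unknown compatibility constant in OSLR, with and without a limit on computation. The exponents $(1/2,8)$ of Li et al. (2025) are Pareto optimal for efficient learners that are not given this constant.

Two questions remain. We have not optimized the powers of $d$ and $1/h$, and Algorithm 1 has $d^4$ where the leading term of DS-OSLRC has $k^2d^2$. We also do not know whether the exponents in Theorem 3 are tight.

## Appendix A. Technical Lemmas

In the lower bounds we may assume that the learner clips both the observed attributes and its predictions to $[-1,1]$. Under Assumption 1 this does not increase $R_T$. Write $R(\mathsf E)$ for its expected regret in environment $\mathsf E$.

**Lemma 3.** Suppose a learner attains $(a,c)$ on one of the classes. Let $d$ be large and $32d\le T\le e^{d/8}$. There is a constant $C'$ such that, with $K=(L\ln T/\theta)^{C'}$,
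$$R(\mathrm{Easy})\le KT^a,\qquad R(\mathrm{Full}),\ R(\mathrm{Muted})\le K(T^a+\tau^{-c}).$$
For the sequence class, the second bound also holds for Split. Under the hypothesis of Theorem 3, with noise variance $1$ in rule 1, the same bounds hold with $K=(L\ln T)^{C'}$.

*Proof.* Each attribute has variance at most $2/d^2$, so $p=\mathbb P[\|x_t\|_\infty>1]\le2de^{-d^2/4}$. Let $\mathcal E$ be the event that $\|x_t\|_\infty\le1$ for all $t$. Let $\Sigma$ be the covariance of $x_1$.

Consider the i.i.d. class. Conditioned on $\mathcal E$, the instances are i.i.d. and bounded. By Cauchy–Schwarz,
$$\mathbb E\big[\langle v,x\rangle^2\,\mathbb I[\|x\|_\infty>1]\big]\le\sqrt{3p}\;v^\top\Sigma v .$$
Hence their second-moment matrix dominates $\Sigma/2$.

Now consider the sequence class. A $t\times d$ standard Gaussian matrix has least singular value at least $\sqrt t-\sqrt d-r$ with probability at least $1-e^{-r^2/2}$ (Davidson and Szarek, 2001, Theorem II.13). Take $r=\sqrt t/4$ and sum over $t\ge16d$. Except with probability $33e^{-d/2}$, this gives $\Sigma_t\succeq\Sigma/4$ for all $16d\le t\le T/2$. It follows that $\Sigma_t\succeq\Sigma/8$ for all $16d\le t\le T$. Add this requirement to $\mathcal E$. Every instance sequence in $\mathcal E$ then defines a sequence problem.

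In both cases Definition 1 applies on $\mathcal E$, with $h\ge\theta$ and with $\delta_S$ at least one third of the bound in Lemma 2(a). The noiseless label is Gaussian with variance at most $1$. By Cauchy–Schwarz, the complement of $\mathcal E$ therefore contributes at most $6T\sqrt{\mathbb P[\mathcal E^c]}\le1$. This proves the lemma.

When $\lfloor\sqrt{T/2}\rfloor\ge16d$, the same singular-value bound applies to $x_1,x_4,x_9,\dots$, and at least half of these lie in the first $T/2$ rounds. So $\mathcal E$ may also require compatibility along the squares. ∎

In the upper bounds, "with high probability" means with failure probability $O(T^{-3})$. In particular, all $|y_t|\le Y$ with high probability. All predictions are bounded by $Y$, so by Cauchy–Schwarz such failures change the expected regret by $O(1)$.

**Lemma 4.** Consider the solutions of $\mathrm{DS}(s)$ in Algorithm 1 at times $t\ge16d$, with $\Sigma=\Sigma_t$, or in Algorithm 2, with $\Sigma=\mathbb E[x_1x_1^\top]$. With high probability, at all these times:

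(a) $\|w^*(S\setminus\hat S)\|_1\le h\sqrt{s_*/s}$. If $s>s_*$, then $\hat S=S$ and $w^*$ is feasible.

(b) Every feasible $w$ with $\|w\|_1\le1$ satisfies $(w-w^*)^\top\Sigma(w-w^*)\le8\epsilon_s$.

*Proof.* Note that $h\sqrt{s_*/s}=16k\epsilon_s/\delta_S^2$. If $\epsilon_s>1$, then $s<s_*$ and both claims are trivial. Assume $\epsilon_s\le1$.

Condition on the instances and labels. Each entry of $\hat\Sigma$ and $\hat b$ averages $t$ independent terms. These have size at most $Yq$ and second moment at most $Y^2q$, where $q=2(d/k)^2t/s$. By Bernstein's inequality, every entry is within
$$O\big(Y\sqrt{q\ln T/t}+Yq\ln T/t\big)=O(\epsilon_s/C_0)$$
of its conditional mean. These means are $\Sigma_t$ and $\Sigma_tw^*+\frac1t\sum_{r\le t}\eta_rx_r$. The noise average is $O(\sqrt{\ln T/t})$ entrywise, and so is $\Sigma_t-\Sigma$. Hence, with high probability,
$$\|\hat\Sigma-\Sigma\|_{\max}\le\epsilon_s,\qquad\|\hat b-\Sigma w^*\|_\infty\le\epsilon_s .$$

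It follows that $w^*$ is feasible. It also follows that $\|\Sigma(w-w^*)\|_\infty\le4\epsilon_s$ for every feasible $w$ in the unit $\ell_1$-ball, which gives (b).

Let $\hat w$ be the solution and $\Delta=\hat w-w^*$. Since $\|\hat w\|_1\le\|w^*\|_1$, we have $\|\Delta(S^c)\|_1\le\|\Delta(S)\|_1$. Therefore
$$\frac{\delta_S^2\|\Delta\|_1^2}{4k}\le\Delta^\top\Sigma\Delta\le4\epsilon_s\|\Delta\|_1,$$
so $\|\Delta\|_1\le16k\epsilon_s/\delta_S^2$. As observed by Li et al., the choice of $\hat S$ gives
$$\|w^*(S\setminus\hat S)\|_1\le\|\Delta(S\setminus\hat S)\|_1+\|\hat w(\hat S\setminus S)\|_1\le\|\Delta\|_1 .$$
The left side is at least $h$ unless $\hat S=S$. This proves (a). ∎

## Appendix B. Proof of Lemma 1

Exact Cover asks whether a $0/1$ matrix $E$ with $n$ columns has a solution $\chi\in\{0,1\}^n$ to $E\chi=\mathbf 1$. It is NP-complete (Karp, 1972). By adding zero columns, we may assume that $n$ is a large power of two and that $E$ has at most $n$ rows.

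Set
$$Q=n^{10},\qquad M=n^2(2nQ)^{10},\qquad\mathcal J=[n]\times\{0,1\}\times[M],\qquad J=|\mathcal J|=2^{11}n^{113}.$$
We say that the index $(i,b,l)$ lies in *block* $i$ and has *bit* $b$. Let $H$ be a $10n\times J$ matrix with independent entries, each the difference of two independent uniform elements of $[Q]$.

**Lemma 5.** Fix $\chi\in\{0,1\}^n$. With probability $1-o(1)$:

- **(H1)** If $v$ has at most $3n/4$ nonzero entries, then $\|Hv\|_\infty\ge\|v\|_\infty$.
- **(H2)** Let $v,v'$ be supported on a common set of at most $4n/3$ indices. If $v_p=\|v\|_\infty=1$, $v'_p=0$ and $\|Hv\|_\infty<1$, then $\|Hv'\|_\infty\ge\|v'\|_\infty$.
- **(H3)** For some $l_1,\dots,l_n$, the columns $(i,\chi_i,l_i)$, $i\in[n]$, of $H$ sum to zero.

*Proof.* Normalize the vectors in a counterexample to (H1) or (H2) to have sup-norm $1$. Round their entries to the nearest multiples of $1/(nQ)$. This preserves the entries $0,\pm1$ and changes each entry of their images by at most $1$. The rounded images thus have sup-norm below $2$.

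An entry of $H$ takes each value with probability at most $1/Q$. So a fixed vector with an entry $\pm1$ has inner product in $(-2,2)$ with a given row with probability at most $4/Q$. Hence (H1) fails with probability at most
$$(3nQJ)^{3n/4}(4/Q)^{10n}=\big(O(n^{93-100})\big)^n=o(1).$$

For (H2), the inner product of a row with $v'$ does not involve the row's entry $p$. Exposing that entry last shows that both inner products are small with probability at most $(4/Q)^2$. Hence (H2) fails with probability at most
$$(9n^2Q^2J)^{4n/3}(4/Q)^{20n}=\big(O(n^{180-200})\big)^n=o(1).$$

For (H3), let $q_j$ be the probability that a sum of $j$ independent entries is zero. The characteristic function $\varphi$ of an entry is nonnegative. By Fourier inversion, $q_j=\frac1{2\pi}\int_0^{2\pi}\varphi^j$, and no value of the sum has probability above $q_j$. Thus $q_n\ge1/(2nQ)$. By Jensen's inequality,
$$q_{n-j}\le q_n^{1-j/n}\le q_n(2nQ)^{j/n}.$$

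Let $X$ count the choices $(l_1,\dots,l_n)$ with zero sum, so $\mathbb EX=M^nq_n^{10n}$. Two choices that agree in exactly $j$ blocks both succeed with probability at most
$$(q_nq_{n-j})^{10n}\le q_n^{20n}(2nQ)^{10j}.$$
For two independent uniform choices, $j$ is binomial with parameters $(n,1/M)$. Therefore
$$\frac{\mathbb EX^2}{(\mathbb EX)^2}\le\left(1+\frac{(2nQ)^{10}}M\right)^n\le e^{1/n},$$
and $\mathbb P[X>0]\ge e^{-1/n}$. ∎

For $v\in\mathbb R^{\mathcal J}$, let $F_i(v)$ be the sum of its entries in block $i$. Let $F_i^1(v)$ be the sum of those among them with bit $1$. Let $G$ consist of the rows of $H$ together with the linear forms
$$F_i-F_1\quad(i\in[n]),\qquad\sum_iE_{ri}F_i^1-F_1\quad(\text{each row }r\text{ of }E). \tag{3}$$
For a $J\times J$ matrix $W$, let $\Phi(W)$ list the entries of $GW$, $GW^\top$ and $W-W^\top$, together with all $W_{pp'}$ for which $p\ne p'$ lie in the same block. Put $\varepsilon=n^{-300}$.

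**Lemma 6.** Assume (H1) and (H2). Suppose $W$ has at most $n^2$ nonzero entries, $\|W\|_{\max}=1$ and $\|\Phi(W)\|_\infty\le\varepsilon$. Then $|\operatorname{tr}W|\ge1/4$, and $E$ has an exact cover.

*Proof.* Changing the sign of $W$ if necessary, let $W_{pq}=1$. Let $\alpha$ be column $q$ of $W$, and put $\mu=4n^2Q\varepsilon$.

We first show that $W$ is nearly of rank one. Call a row *light* if it has at most $3n/4$ nonzero entries. By (H1), its entries are at most $\varepsilon$ in absolute value. At most $4n/3$ rows are not light, and row $p$ is one of them.

Let $v^j$ be column $j$ of $W$ with the light rows set to zero. Then $\|Hv^j\|_\infty\le\varepsilon+n^2Q\varepsilon\le\mu/2$. Applying (H2) to $v=v^q$ and $v'=v^j-W_{pj}v^q$ gives $\|v'\|_\infty\le\mu$. Hence
$$|W_{ij}-\alpha_iW_{pj}|\le\mu\quad\text{for all }i,j,$$
since in a light row the left side is at most $2\varepsilon$. Applying this at the entry $(j,p)$ and using $|W_{pj}-W_{jp}|\le\varepsilon$, we obtain
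$$|W_{ij}-W_{pp}\alpha_i\alpha_j|\le3\mu\quad\text{for all }i,j. \tag{4}$$
The entry $(p,q)$ shows that $|W_{pp}|\ge1/2$. Since $\alpha_p=1$, summing the diagonal gives $|\operatorname{tr}W|\ge\frac12-3\mu J\ge\frac14$.

Next we extract a cover. For distinct indices $i,j$ in one block, (4) gives $|\alpha_i\alpha_j|\le8\mu$. Form $\alpha'$ by keeping one entry of largest absolute value in each block, choosing $p$ in its own block. Then
$$\|\alpha-\alpha'\|_1\le\rho:=J\sqrt{8\mu}=O(n^{-31}).$$
The forms (3) have coefficients in $\{0,\pm1\}$ and have absolute value at most $\varepsilon$ at $\alpha$. So they have absolute value at most $2\rho$ at $\alpha'$. The block of $p$ has sum $1$ in $\alpha'$. Hence $|F_1(\alpha')-1|\le2\rho$, and $|F_i(\alpha')-1|\le4\rho$ for all $i$.

Let $\chi_i$ be the bit of the index kept in block $i$, so that $F_i^1(\alpha')=\chi_iF_i(\alpha')$. Then $\|E\chi-\mathbf 1\|_\infty\le4n\rho+4\rho<1$. Since $E\chi$ is integral, it equals $\mathbf 1$. ∎

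*Proof of Lemma 1.* Take $k=n^2$ and $N=J^2$, and view matrices $W$ as vectors in $\mathbb R^N$. Define
$$A_0W=(\Phi(W),\ \operatorname{tr}W/n),\qquad z=(0,\dots,0,1),\qquad\beta=n^{14},\qquad A=A_0/\beta,\qquad\gamma=n^{-316}.$$
Each column of $A_0$ has $O(n)$ nonzero entries, each of size at most $Q$. So the columns of $A$ have norm at most $1/(4k)$.

For (G1), let $\chi$ be an exact cover, and let $v$ be the indicator of the $n$ indices given by (H3). Then $Gv=0$. The matrix $W=vv^\top$ is a $0/1$ matrix with $n^2$ ones, and $A_0W=z$.

For (G2), let $W$ be $k$-sparse with $\|W\|_{\max}=1$, so that its Euclidean norm is at most $n$. Lemma 6 gives $\|A_0W\|_2\ge\min\{\varepsilon,1/(4n)\}=\varepsilon$, and $\varepsilon/\beta\ge\gamma n$.

Finally, suppose a revealing set exists. Then $\|A_0W-z\|_2<\gamma$ for some $k$-sparse $W$. This forces $\operatorname{tr}W\ge n/2$, and hence $\|W\|_{\max}\ge1/(2n)$. Since $2n\gamma\le\varepsilon$, Lemma 6 applies to $W/\|W\|_{\max}$ and yields an exact cover. ∎

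## Appendix C. Proof of Lemma 2

All variables are jointly Gaussian, so optimal predictors are linear. Note that $L\ge6$ and $k\le L/2$.

Consider a full round. Write $v=(v',v'')\in\mathbb R^N\times\mathbb R^k$ and $\lambda=\sum_iv''_i$. For a scalar $b$,
$$V:=\operatorname{Var}(d\langle v,x\rangle-bZ)=\|Av'+(\lambda-b)z\|_2^2+\tau^2\|v'\|_2^2+\big(\|v''\|_2^2-\lambda^2/k\big). \tag{5}$$
If $v$ is supported on a $k$-set $B\ne S_0$, then $v''$ has at most $k-1$ nonzero entries. The last term is then at least $\|v''\|_2^2/k$. Consequently,
$$\|v''\|_2\le\sqrt{kV},\qquad|\lambda|\le k\sqrt V,\qquad\|Av'-bz\|_2\le(k+1)\sqrt V. \tag{6}$$

**(a)** The standard deviation of $\langle v'',u\rangle$ is at least $\|v''\|_2\ge\|v''\|_1/\sqrt k$. That of $\langle v',A^\top\zeta+\tau g\rangle$ is at most $\|v'\|_1/(2k)$. If $\|v'\|_1\le\|v''\|_1$, their sum therefore has standard deviation at least $\|v''\|_1/(2\sqrt k)$. This gives the first bound.

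In a full or muted round, the contribution of $g$ gives $d^2v^\top\Sigma v\ge\tau^2\|v(S_1)\|_2^2\ge\tau^2\|v(S_1)\|_1^2/k$. This gives the second bound.

**(b)** Take $b=1$. The cost of $B$ is the minimum of $\theta^2V$ over $v$ supported on $B$. If $B$ is not revealing, (6) gives $V\ge\gamma^2/(k+1)^2\ge L^{-4}$.

For any $B\ne S_0$, we have $\|Av'\|_2\le\|v'\|_2\le\sqrt V/\tau$. Thus $1=\|z\|_2\le(k+1+1/\tau)\sqrt V\le2\sqrt V/\tau$.

**(c)** If $B\ne S_1$, some $j\in S_1$ is unobserved. In (1), the term $\theta\beta\tau g_j$ is independent of $x(B)$ and of the other terms. This gives the first bound.

In a muted or degenerate round, the $\zeta$-component of the error of the predictor $\theta d\langle v,x\rangle$ has variance $\theta^2\|Av'-z\|_2^2$. This is at least $\theta^2\gamma^2$ when $B$ is not revealing.

**(d)** A muted observation is a function of a full one, so it suffices to treat full rounds. Let $\Gamma$ be the covariance of the $k$ observed entries of $d\cdot x$. It is the same under both rules. For $B=S_0$ we have $\Gamma\succeq I$. For $B\ne S_0$, (G2) and (6) with $b=0$ give
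$$\|v\|_2^2\le\big(k+(k+1)^2/\gamma^2\big)V\le L^4V .$$
Thus $\Gamma\succeq L^{-4}I$.

Whiten the observed vector by $\Gamma^{-1/2}$, and let $m_i$ be its covariance with $y$ under rule $i$. By (1), the covariances before whitening differ by $\theta\beta\tau^2\mathbf 1_{S_1\cap B}$. Hence $\varrho=\|m_1-m_0\|_2$ satisfies
$$\varrho^2\le L^7\theta^2\tau^4\,\mathbb I[B\ne S_0].$$
Also $\|m_i\|_2^2\le\theta^2+\omega\le1/4$.

Both rules give $y$ the variance $1+\theta^2$. Its conditional variances are therefore $s_i^2=1+\theta^2-\|m_i\|_2^2$. They satisfy $s_0^2\ge1$, $s_1^2\ge1/2$ and $|s_0^2-s_1^2|\le\varrho$. The Gaussian divergence formula and the inequality $r-1-\ln r\le(r-1)^2/r$ give
$$\mathrm{KL}\le\frac{\varrho^2}{2s_1^2}+\frac{(s_0^2-s_1^2)^2}{2s_0^2s_1^2}\le2\varrho^2 .$$
With noise variance $1$ in rule 1, we have $|s_0^2-s_1^2|\le\varrho+\omega$ instead. Then $\mathrm{KL}\le3\varrho^2+2\omega^2$, and $2\omega^2\le L^6\theta^4\tau^4$. ∎

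## Appendix D. Proofs of Theorems 1–3

### D.1 Proof of Theorem 1

If the theorem fails, an efficient learner attains a pair $(a,c)$ in one of the three cases below. The conditions are open, so we may increase $a$ slightly to make it rational. Let $\epsilon>0$ be a small rational constant.

| Case | Class and condition | $\mathbb P$ | $\tau$ | $\Lambda$ |
|---|---|---|---|---|
| 1 | sequence, $c<4/a$ | Split | $T^{-a/4-\epsilon}$ | $T\theta^2L^{-2}/2$ |
| 2 | i.i.d., $a<2/3$, $c<4/a-2$ | Full | $T^{-a/4-\epsilon}$ | $T\theta^2\tau^2$ |
| 3 | i.i.d., $c<4$ | Muted | $T^{-1/4-\epsilon}$ | $T\theta^2L^{-2}$ |

Given an Exact Cover instance, draw the gadget of Lemma 1. Set $\theta=L^{-3}$ and $T=2L^m$. Choose the constant $m$ so large that $\tau\le1/(4k)$ and $KL^{12}\le T^\epsilon$ on all large inputs. Lemma 3 applies because $T$ is polynomial in $d$.

**The reduction.** Let $\mathbb Q$ be $\mathbb P$ with rule 0 used in all full and muted rounds. Degenerate rounds are unchanged, and their labels are $\theta Z+\mathcal N(0,1-\omega)$. Thus $\mathbb Q$ is defined, and can be sampled, without reference to $S_1$. The polynomially many bits read by the learner can be generated in polynomial time with negligible total variation error.

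Run the learner on $\mathbb Q$, and accept if it ever chooses a revealing set. If there is no exact cover, Lemma 1 shows that we accept with probability $o(1)$. It remains to show that we accept with probability $1-o(1)$ when the gadget is planted. Let $\nu$ be the first round in which a revealing set is chosen.

**The learner finds a revealing set under $\mathbb P$.** The set $S_1$ is revealing. So Lemma 2(c) gives $R(\mathbb P)\ge\Lambda\,\mathbb P[\nu>T]$ in each case. By Lemma 3,
$$\mathbb P[\nu>T]\le K(T^a+\tau^{-c})/\Lambda. \tag{7}$$
Up to a factor $T^{O(\epsilon)}$, the right side in the three cases is at most
$$T^{\max\{a,\,ac/4\}-1},\qquad T^{\max\{a,\,ac/4\}-1+a/2},\qquad T^{\max\{a,\,c/4\}-1}.$$
Each exponent is negative by the condition of its case. For small $\epsilon$, we conclude that $\mathbb P[\nu>T]=o(1)$.

**The same happens under $\mathbb Q$.** Stop the interaction as soon as $B_\nu$ is chosen, before any observation in that round. Let $D$ be the divergence $\mathrm{KL}(\mathbb Q\|\mathbb P)$ between the laws of the stopped transcript. By the chain rule, $D$ is the expectation under $\mathbb Q$ of the sum of the one-round divergences before $\nu$.

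In Cases 1 and 2, only full rounds with $B_t\ne S_0$ contribute, and each contributes at most $L^8\theta^2\tau^4$. During the full rounds, $\mathbb Q$ coincides with Easy. There each such round before $\nu$ costs at least $\theta^2L^{-4}$, by Lemma 2(b). Therefore
$$D\le L^{12}\tau^4R(\mathrm{Easy})\le KL^{12}T^{-4\epsilon}=o(1). \tag{8}$$
In Case 3, we have directly $D\le TL^8\tau^4=o(1)$.

By Pinsker's inequality, $\mathbb Q[\nu>T]=o(1)$ as well. So Exact Cover is in $\mathbf{BPP}$, a contradiction. ∎

### D.2 Proof of Theorem 2

Suppose $a<1/2$ and $c<2/a-2$, and let $T\to\infty$. Use the planted gadget
$$k=N=\lceil4\ln T\rceil,\qquad A=\frac{I_k}{4k},\qquad z=\frac{\mathbf 1}{\sqrt k},\qquad\beta=4\sqrt k,\qquad\gamma=\frac1{4k}.$$
Take $\theta=L^{-3}$ and $\tau=T^{-a/2-\epsilon}$. Lemma 3 applies, and $L$ and $K$ are polylogarithmic in $T$.

Let $U$ count the rounds with $B_t\ne S_0$. By Lemma 2(b), $\mathbb E_{\mathrm{Easy}}U\le4KT^a/(\theta^2\tau^2)$. By Lemma 2(d) and the chain rule, the complete transcripts satisfy
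$$\mathrm{KL}(\mathrm{Easy}\,\|\,\mathrm{Full})\le L^8\theta^2\tau^4\,\mathbb E_{\mathrm{Easy}}U\le4KL^8T^{-2\epsilon}=o(1). \tag{9}$$
On the other hand, Markov's inequality and Lemma 2(c) give
$$\mathbb P_{\mathrm{Easy}}[U>T/2]\le\frac{8KT^a}{T\theta^2\tau^2},\qquad\mathbb P_{\mathrm{Full}}[U\le T/2]\le\frac{2K(T^a+\tau^{-c})}{T\theta^2\tau^2}. \tag{10}$$
Since $\max\{a,ac/2\}<1-a$, both probabilities tend to zero for small $\epsilon$. This contradicts (9) and Pinsker's inequality. ∎

### D.3 Proof of Theorem 3

Use noise variance $1$ in rule 1. Now $K$ does not depend on $\theta$. By Lemma 2(d), the bounds (8) and (9) each gain the term $TL^6\theta^4\tau^4$.

For the first claim, repeat Section D.2 with $\theta=T^{(2a-1)/4}$. The new term is $L^6T^{-4\epsilon}=o(1)$. The denominator in (10) is $T^{1/2-2\epsilon}$. We thus reach the same contradiction whenever $a<1/2$ and $c<1/a$.

For the second claim, repeat Case 1 of Section D.1 with $\theta=T^{(a-1)/4}$, which is at most $L^{-3}$ for large $m$. The new term is again $L^6T^{-4\epsilon}=o(1)$. Now $\Lambda=T^{(1+a)/2}L^{-2}/2$. So (7) tends to zero whenever $ac/4<(1+a)/2$, that is, whenever $c<2+2/a$. ∎

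## Appendix E. Proof of Theorem 4

**(i)** An exploration round has expected regret at most $1$. These rounds therefore contribute at most $\sum_{t\le T}t^{a-1}\le T^a/a$.

In the epoch $(t,2t]$, where $t$ is a power of two, apply (2) with the comparator $w^*(\hat S)$. This comparator is fixed before the epoch. Its own expected regret in the epoch, given the past, is at most $t\|w^*(S\setminus\hat S)\|_1^2$.

The epochs with $t<16d$ contribute $O(d)$ in this way. For later epochs, Lemma 4(a) bounds the contribution by $h^2s_*t^{1-a}$, and by zero once $t>s_*^{1/a}$. The resulting geometric sum is $O(h^2s_*^{1/a})$. The terms from (2) add $O(k\ln^3T)$.

**(ii)** By Lemma 4(a), any test at a time $t>s_*$ succeeds with $\hat S=S$. So exploration lasts at most $\lceil T^a\rceil+2s_*$ rounds. If the algorithm exploits $S$, the remaining regret is $O(k\ln^2T)=O(s_*)$.

Otherwise it stopped at a time $t$ with $T^a\le t\le s_*$. Use the vector that passed the test as the comparator in (2). By Lemma 4(b), its expected regret over the remaining rounds is at most
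$$8T\epsilon_t=O(T^{1-a/2}d\ln T)=O(s_*^{1/a-1/2}d\ln T).$$

**(iii)** Condition on the instances. We first analyze $\mathrm{ELIM}(m)$.

The formula for $\hat f_t(w)$ defines, for all $w$, a polynomial with mean $\langle w-w^*,x_t\rangle^2-\langle w^*,x_t\rangle^2$. Its centered coefficients are independent over $t$ and sub-Gaussian with parameter $O(d^2)$. Take a union bound over the coefficients and over $t$. With high probability, $\sum_{r\le t}\hat f_r(w)$ is then within $b_m$ of its mean for all $t\le m$ and all $\|w\|_1\le1$. Hence $w^*$ is never removed, and every survivor of round $t$ satisfies
$$\sum_{r\le t}\langle w-w^*,x_r\rangle^2\le4b_m. \tag{11}$$

Let $V_t=I+\sum_{r<t}x_rx_r^\top$ and $e_t=\langle w_t-w^*,x_t\rangle$. By (11), Cauchy–Schwarz and $|e_t|\le2$,
$$e_t^2\le(4b_m+4)\min\{1,x_t^\top V_t^{-1}x_t\}.$$
These minima sum to at most $2\ln\det V_{m+1}\le2d\ln(1+m)$ (Abbasi-Yadkori et al., 2011, Lemma 11). Also $|\sum_te_t\eta_t|=O(\sqrt{m\ln T})$ with high probability. Thus the regret $\sum_t(e_t^2-2e_t\eta_t)$ of $\mathrm{ELIM}(m)$ is $O(P\sqrt m)$ in absolute value. Taking $m=T$ shows that $(1/2,0)$ is attained.

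Now consider Algorithm 3. With high probability, the sum of $\eta_t^2$ over any $j$ consecutive rounds is within $O(\sqrt j\ln T)$ of $j\sigma^2$. Together with the bound just proved, this gives $|\hat\sigma^2-\sigma^2|\le\kappa/2$.

Suppose $\hat S=S$. By (2), the loss of the first $j$ exploitation rounds is at most
$$j\sigma^2+O(\sqrt j\ln T+k\ln^2T)\le j\hat\sigma^2+\kappa(j+m),$$
where we used $(j+m)/\sqrt m\ge2\sqrt j$. So the algorithm never switches, and its regret is $O(P\sqrt m)=O(P\sqrt d\,T^a)$.

Suppose $\hat S\ne S$. Each round has loss at most $4Y^2$, so the switching rule limits the regret of exploitation to $O(\kappa T)$. Any run of $\mathrm{ELIM}$ adds $O(P\sqrt T)$. The total is $O(PT^{1-a})$.

In this case $\Delta=\hat w-w^*$ satisfies $\|\Delta(S)\|_1\ge h$, because $\hat w$ misses a coordinate of $S$. It also satisfies $\|\Delta(S^c)\|_1\le\|\Delta(S)\|_1$, because $\|\hat w\|_1\le\|w^*\|_1$. Compatibility and (11) now give
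$$\delta_S^2h^2/k=O\big(d^2\sqrt{\ln T/m}\big).$$
For i.i.d. problems this step also uses $\|\Sigma_m-\mathbb E[x_1x_1^\top]\|_{\max}=O(\sqrt{\ln T/m})$, which holds with high probability. Since $T^a\le\sqrt m$, we obtain
$$T^{1-a}=O\left(\left(\frac{d^3\sqrt{\ln T}}{\delta_S^2h^2}\right)^{1/a-1}\right).$$
Combining the two cases shows that Algorithm 3 attains $(a,2/a-2)$. ∎
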